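# Subpolynomial Regret in Partially-Informed Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a partially-informed auction, a seller hashes each item in $\mathbb R^d$ to $\ell$ bits with an unknown SimHash function, posts a price, and shows the item only after a sale. For a buyer who knows the item distribution, Guo, Jordan and Vitercik obtained regret $\tilde O(\sqrt{Td\ell})$ over $T$ rounds. We show that no fixed power of $T$ is necessary when the distribution is log-concave. For every mask, every bounded valuation and adversarial prices, the buyer can achieve regret $\mathrm{poly}(d,\ell,\ln T)\cdot\exp(8\sqrt{\ln T\ln\ell})$. We also prove a lower bound of the same form. Over a wide range of parameters the minimax regret is therefore $\exp(\Theta(\sqrt{\ln T\ln \ell}))$, and no bound polynomial in $d$, $\ell$ and $\ln T$ exists. The upper bound also holds in second-price auctions with adversarial, unobserved competing bids.

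## 1 Introduction

Advertising platforms can protect a user by reporting only a hash of the user's features (Epasto et al., 2021). An advertiser must then bid on a cohort without knowing how cohorts are formed. Guo, Jordan and Vitercik (2022), henceforth GJV, modeled this as an online learning problem. Their buyer purchases every item for about $\sqrt{Td\ell}$ rounds, fits a hash function, and then commits to it.

One might hope to pay far less. The hash is noiseless, and a purchase costs little when the price is close to the item's expected value. However, there may be $2^\ell$ cohorts, so the buyer cannot learn them one at a time. Moreover, the seller's prices determine which cohorts are cheap to explore, so the purchased items form an adversarially biased sample. **How much must a buyer lose because the mask is hidden?**

### 1.1 Our results

We answer this question for known log-concave item distributions.

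1. We give a buyer with regret $(d\ell\ln T)^{O(1)}\exp(8\sqrt{\ln T\ln\ell})$. In particular, its regret is $\mathrm{poly}(d,\ell)\,T^{\alpha}$ for every fixed $\alpha>0$.
2. We show that regret $\exp(\Omega(\sqrt{\ln T\ln\ell}))$ is unavoidable. This holds even if items are uniform on a convex body, the valuation is affine, prices never change, and only one hyperplane of the mask is unknown.

Corollary 4.3 combines the two bounds. Table 1 compares them with earlier work.

| Known distribution | Prices | Mask | Regret |
|---|---|---|---|
| As in GJV | Adversarial | SimHash | $\tilde O(\sqrt{Td\ell})$ (GJV) |
| Log-concave | Adversarial | Any $\ell$ hyperplanes | $(d\ell\ln T)^{O(1)}e^{8\sqrt{\ln T\ln\ell}}$ (Theorem 3.8) |
| Uniform on a convex body | Fixed | SimHash | at least $e^{\Omega(\sqrt{\ln T\ln\ell})}$ (Corollary 4.3) |
| Standard Gaussian | Adversarial | Well-conditioned SimHash | $(d\ell\ln T)^{O(1)}$ (Remark 3.10) |

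*Table 1: Regret bounds.*

Our results are statistical. Unlike the algorithm of GJV, ours does not run in polynomial time. We have not optimized the polynomial factor.

### 1.2 Related work

**Learning to bid with unknown values.** The model and benchmark are due to GJV, who use log-concavity only to compute integrals. They ask about second-price auctions with adversarial prices, and Remark 3.9 answers this in our setting. Weed et al. (2016) and Feng et al. (2018) study bidders who learn their values by winning, with the best fixed bid as the benchmark.

**One-sided feedback and halfspaces.** Receiving feedback only after accepting is the apple tasting model (Helmbold et al., 2000; Raman et al., 2024). Block and Simchowitz (2022) obtain logarithmic regret for halfspaces with smoothed inputs and full feedback. In these problems the learner sees a point and predicts its label. Our buyer sees the label and must predict an average over all points that share it.

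**Coarse data.** Fotakis et al. (2021) and Kalavasis et al. (2026) estimate an unknown Gaussian from observed convex cells. Bressan et al. (2026) learn conditional averages over neighborhoods that the learner can query. Here the distribution is known and the cells are hidden.

**Techniques.** We use majority voting over a version space (Littlestone, 1988), the standard Hellinger analysis of likelihoods (e.g., Zhang, 2006), and optimism with summable widths (e.g., Russo and Van Roy, 2013). Lemma 3.1 is an elementary inequality of the type studied by Carbery and Wright (2001). The lower bound uses Behrend's (1946) choice of lattice points on a sphere. The main new ingredient is Proposition 3.5, which transfers accuracy between cells of a hyperplane arrangement.

## 2 Preliminaries

### 2.1 Setup

Let $d,\ell\ge2$ and $T\ge3$. The buyer knows a distribution $P$ on $\mathbb R^d$ with log-concave density $f$, and a valuation $v:\mathbb R^d\to[0,1]$. A *mask* is a tuple $W=(g_1,\dots,g_\ell)$ of affine functions. It assigns to $x$ the *signal* $h_W(x)=(\operatorname{sgn}g_i(x))_i\in\{\pm1\}^\ell$. SimHash is the case of linear $g_i$. The seller uses an unknown mask $W^*$, and a star marks objects associated with it.

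**Model 1.** In each round $t=1,\dots,T$:

1. An item $x_t\sim P$ is drawn independently, and the buyer sees $y_t=h^*(x_t)$.
2. The seller posts $p_t\in[0,1]$. The price may depend on $W^*$ and the past, but it depends on $x_t$ only through $y_t$.
3. The buyer chooses $b_t\in\{0,1\}$, earns $b_t(v(x_t)-p_t)$, and sees $x_t$ if $b_t=1$.

### 2.2 Regret and the optimal strategy

Let $\mu(y)=\mathbb E[v(x)\mid h^*(x)=y]$. A buyer who knows the mask buys when $\mu(y_t)>p_t$. The regret of GJV against this buyer is
$$R_T=\mathbb E\sum_{t=1}^T r_t,\qquad r_t=(\mu(y_t)-p_t)_+-b_t(\mu(y_t)-p_t)\in[0,1].$$
The minimax regret is $\mathcal R(T,d,\ell)=\sup_{P,v}\inf_{\text{buyer}}\sup_{W^*,\text{prices}}R_T$.

### 2.3 Standard facts and a reduction

We use four known results.

- **(F1)** A closed halfspace containing the centroid of a log-concave distribution has probability at least $1/e$ (Lovász and Vempala, 2007).
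- **(F2)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(F3)** A nonnegative affine function on an $n$-dimensional convex body is at most $n+1$ times its value at the centroid (the Minkowski–Radon inequality).
- **(F4)** For any distribution on $\mathbb R^d$ and $\zeta\le1/2$, there are $(1/\zeta)^{O(d)}$ halfspaces such that every halfspace differs from one of them on a set of probability at most $\zeta$ (Haussler, 1995).

Take $f$ upper semicontinuous, and set
$$M=3d+4\ln T,\qquad K=\{f\ge e^{-(M-d)}\max f\}.$$
Then $K$ is a convex body. By (F4), there is a set $\mathcal H$ of masks with nonconstant $g_i$, of size $\ln|\mathcal H|=O(d\ell\ln(\ell T))$, such that every mask agrees with a member of $\mathcal H$ outside a set of $P(\cdot\mid K)$-probability $T^{-2}$. The next lemma is proved in Appendix A.

**Lemma 2.1.** *A regret bound that holds for items drawn from $P(\cdot\mid K)$ and all $W^*\in\mathcal H$ holds in Model 1 up to an additive constant.*

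In Section 3 we therefore replace $P$ by $P(\cdot\mid K)$, keep the name $f$ for its density, and assume $W^*\in\mathcal H$. Log-concavity and $e^{-\lambda}\ge1-\lambda$ give
$$f((1-\lambda)x+\lambda z)\ge(1-\lambda)^{M-d}f(x)\qquad(x,z\in K,\ 0\le\lambda\le1).\tag{1}$$
We write $\|g\|_D=\sup_D|g|$.

## 3 Log-Concave Item Distributions

The algorithm sorts cells and their facets into a small number of shapes and records how much of each shape it has purchased. Its parameters are
$$k=\big\lceil2\sqrt{\ln T/\ln\ell}\,\big\rceil,\qquad\Lambda=64M\ell,\qquad\varepsilon=\frac1{\Lambda T^{2/k}},$$
$$L=\frac{4\ell}{\varepsilon},\qquad A=\Lambda^{11}L^4,\qquad\beta=2\ln(T|\mathcal H|).$$
The following definitions refer to a fixed $W\in\mathcal H$. We add a superscript $W$ when needed.

**Cells and facets.** Let $C_y=\{x\in K:y_ig_i(x)\ge0\ \forall i\}$ and $\pi_y=P(C_y)$. We call $C_y$ a *cell* if $\pi_y>0$, and we ignore the null overlaps between cells. The set $F_j=C_y\cap\{g_j=0\}$ is a *facet* of the cell if it has dimension $d-1$.

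Let $z$ be the centroid of $P(\cdot\mid C_y)$. Let $\nu_j$ be the $f$-weighted area measure on $F_j$, multiplied by the distance from $z$ to $\{g_j=0\}$. Use the coordinates $x=z+r(p-z)$ with $p\in F_j$ and $r>0$. With respect to $dr\,d\nu_j(p)$, the density of $P$ is $r^{d-1}f(x)/f(p)$. By (1),
$$\text{this density is at least }r^{M-1}\text{ for }r\le1,\text{ and at most }r^{M-1}\text{ for }r\ge1.\tag{2}$$
Hence the *size* $a_j(y)=\nu_j(F_j)/(M\pi_y)$ lies in $[0,1]$. It is zero when $F_j$ is not a facet.

**Words.** Let $D$ be a cell or a facet $F_j$. Start from the empty word and from $Q=K$ or $Q=K\cap\{g_j=0\}$, respectively. While some $i$ satisfies
$$\|g_i\|_Q>0\quad\text{and}\quad\|g_i\|_D\le\varepsilon\|g_i\|_Q,$$
append the least such $i$ to the word and replace $Q$ by $Q\cap\{|g_i|\le\varepsilon\|g_i\|_Q\}$. If the word reaches length $k$, stop and call $D$ *exceptional*. Throughout, $D\subseteq Q$, and $Q$ is determined by its initial value and the word.

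A signal $y$ is *regular* if $C_y$ is a nonexceptional cell whose exceptional facets all have size at most $1/T$.

**Features.** If $C_y$ is a nonexceptional cell with word $\sigma$, assign weights $\alpha_\tau(y)$ to features $\tau$ as follows:

- weight $a_j(y)$ to the *facet feature* $(\sigma,j,\sigma')$, for each nonexceptional facet $F_j$ with word $\sigma'$;
- weight $1$ to the *sign feature* $(\sigma,i,y_i,j,y_j)$, for all $i,j\in[\ell]$.

All other weights are zero. There are at most $\ell^k$ words of length less than $k$, so there are at most $m=5\ell^{2k+1}$ features. Define
$$N_{t,\tau}^W=\sum_{s<t}b_s\alpha^W_\tau(y_s),\qquad \Gamma_t^W(y)=A\Big(\frac1T+4\beta\sum_\tau\frac{\alpha^W_\tau(y)}{1+N^W_{t,\tau}}\Big).$$

**Algorithm 1 (Majority vote with facet bonuses).** Set $V_0=\mathcal H$. In round $t$:

1. Compute the likelihoods
$$\mathcal L_t(W)=\prod_{s<t:\,b_s=0}\pi^W_{y_s}\prod_{s<t:\,b_s=1}\mathbf 1\{h_W(x_s)=y_s\}.$$
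2. Set $V_t=\{W\in V_{t-1}:\mathcal L_t(W)\ge e^{-\beta}\max_{V_{t-1}}\mathcal L_t\}$.
3. Let $\hat C_y$ be the set of $x\in K$ to which more than half of $V_t$ assigns the signal $y$. Set $\hat\mu_t(y)=\mathbb E[v\mid\hat C_y]$, or $0$ if $P(\hat C_y)=0$.
4. Let $\bar\Gamma_t$ be the average of $\Gamma_t^W$ over $W\in V_t$. Buy if and only if $p_t\le\hat\mu_t(y_t)+64\bar\Gamma_t(y_t)$.

### 3.1 Geometry of the cells

We first show that thin slabs have small mass. It follows that few signals are irregular.

**Lemma 3.1.** *Let $D\subseteq K$ be compact and convex, and let $\nu$ be the $f$-weighted Lebesgue measure on its affine hull. If $g$ is affine and $\|g\|_D>0$, then for all $s>0$,*
$$\nu(D\cap\{|g|\le s\|g\|_D\})\le16Ms\,\nu(D).$$

*Proof.* Rescale so that $g(q)=\|g\|_D=1$ for some $q\in D$. Let $E=D\cap\{|g|\le s\}$. Consider the sets $(1-\lambda)E+\lambda q$ for $\lambda=0,4s,8s,\dots$ up to $1/(2M)$. They are disjoint subsets of $D$, and there are at least $1/(8Ms)$ of them. By (1), each has measure at least $(1-\lambda)^M\nu(E)\ge\nu(E)/2$. ∎

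**Lemma 3.2.**

*(a) Let $D,D'$ be two cells, or two facets with the same index. If they are nonexceptional and have the same word, then $\|g\|_{D'}\le L\|g\|_D$ for every affine $g$.*

*(b) The irregular signals satisfy $\sum\pi_y\le\ell/T$.*

*Proof.* (a) Both sets have the same final $Q$. Let $y$ be the signal of $D$. For each $i$, choose a maximizer of $y_ig_i$ on $D$, and let $q$ be the average of these points. The stopping rule gives $y_ig_i(q)\ge(\varepsilon/\ell)\|g_i\|_Q$. With $\lambda=\varepsilon/(2\ell)$, it follows that $(1-\lambda)q+\lambda Q\subseteq D$. Thus $\|g\|_{D'}\le\|g\|_Q\le2\|g\|_D/\lambda$.

(b) Each letter multiplies the measure of $Q$ by at most $16M\varepsilon$. The sets $Q$ with words of length $k$ therefore cover at most a fraction $(16M\varepsilon\ell)^k\le1/(4T^2)$ of the initial set. This bounds the mass of the exceptional cells.

Now fix $j$. The cone from any $z\in K$ over $K\cap\{g_j=0\}$ has probability at most one. The computation behind (2) then shows that $\pi_ya_j(y)$ is at most the fraction of the weighted area of $K\cap\{g_j=0\}$ occupied by $F_j$. Almost every point of this section lies in at most two cells. Hence $\sum\pi_ya_j(y)\le1/(2T^2)$, where the sum is over cells whose $j$th facet is exceptional. Those with $a_j(y)>1/T$ have mass at most $1/(2T)$. Summing over $j$ proves (b). ∎

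We next compare $W$ with the true mask through
$$\operatorname{err}(y)=\frac{P(C_y\triangle C^*_y)}{P(C_y\cup C_y^*)}.$$
A facet of $C_y$ may be matched by a true hyperplane with a different index, or by the boundary of $K$. To allow both, call an affine function a *wall* if it is one of the $\pm g_i^*$, or if it is nonnegative on $K$ and not identically zero.

The next two lemmas are proved in Appendix B. The first finds a wall near each facet of an accurate cell. The second rebuilds a cell from such walls.

**Lemma 3.3.** *If $a_j(y)>0$, $u>0$ and $\operatorname{err}(y)\le u\,a_j(y)$, then some wall $g$ satisfies $\|g\|_{F_j}\le\Lambda^3u\|g\|_{C_y}$.*

**Lemma 3.4.** *Let $C$ be a cell with centroid $z$, let $\varphi_j=g_j/g_j(z)$, and let $\kappa,\Gamma\in(0,1]$. Suppose that for each facet $F_j$ there are a wall $w_j$ and a number $u_j>0$ with*
$$\|w_j\|_{F_j}\le u_j\|w_j\|_C,\qquad a_ju_j\le\kappa\Gamma/\Lambda^7.$$
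*Then there are a set $J$ of facet indices and nonzero multiples $\psi_j$ of $w_j$, for $j\in J$, such that $\|\psi_j-\varphi_j\|_C\le\kappa$ and*
$$Z=\{x\in K:\psi_j(x)\ge0\ \forall j\in J\}\quad\text{satisfies}\quad P(Z\triangle C)\le\Gamma P(C).$$

Together, the lemmas transfer accuracy to a cell that may never have been purchased. Each facet can borrow its wall from a different cell.

**Proposition 3.5.** *Let positive numbers $u_\tau$ be given. Suppose that whenever $u_\tau<1$, some signal $y'$ has $\alpha_\tau(y')>0$ and $\operatorname{err}(y')\le u_\tau\alpha_\tau(y')$. Let $y$ be regular, and suppose that*
$$\Gamma:=A\Big(\frac1T+\sum_\tau\alpha_\tau(y)u_\tau\Big)\le1.$$
*Then for some $I\subseteq[\ell]$, the set $Z_y=\{x\in K:y_ig_i^*(x)\ge0\ \forall i\in I\}$ satisfies $P(Z_y\triangle C_y)\le\Gamma\pi_y$.*

*Proof.* Let $\kappa=1/(\Lambda L^2)$, and consider a facet $F_j$ of $C_y$. If it is exceptional, or if its feature has $u_\tau\ge1$, use the constant wall $1$ and $u_j=1$. Otherwise, apply Lemma 3.3 to the signal $y'$ supplied for its feature. By Lemma 3.2(a), applied to the two cells and to the two facets, the resulting wall works for $F_j$ with $u_j=L^2\Lambda^3u_\tau$. In all cases,
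$$a_ju_j\le L^2\Lambda^3\Gamma/A=\kappa\Gamma/\Lambda^7.$$
Lemma 3.4 now supplies a set $Z$ with the required accuracy.

It remains to identify the constraints of $Z$. If $w_j\ge0$ on $K$, then $\psi_j\ge0$ on $K$, because $\psi_j(z)\ge1-\kappa>0$. Such a constraint can be dropped.

Otherwise $\psi_j=c\,y_ig_i^*$ for some $i$, and we show that $c>0$. The sign feature of $y$ for $(i,j)$ has $u_\tau\le1/A$. So some $y'$ has the same cell word as $y$, agrees with $y$ at $i$ and $j$, and has $\operatorname{err}(y')\le1/2$. On $C_{y'}$ we have $\varphi_j\ge0$, and Lemma 3.2(a) gives
$$\|\psi_j-\varphi_j\|_{C_{y'}}\le L\kappa,\qquad\|\varphi_j\|_{C_{y'}}\ge1/L.$$
By Lemma 3.1, $\psi_j\le0$ on at most a fraction $16ML^2\kappa\le1/8$ of $C_{y'}$. At least half of $C_{y'}$ lies in $C^*_{y'}$, where $y_ig_i^*\ge0$. Some point therefore has $\psi_j>0$ and $y_ig_i^*\ge0$, so $c>0$. ∎

### 3.2 Regret analysis

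The set $Z_y$ contains $C_y^*$, but it may contain other true cells too. We control these using the signal frequencies, which the buyer observes for free. Let $H^2(W)=\frac12\sum_y\big(\sqrt{\pi_y^W}-\sqrt{\pi_y^*}\big)^2$.

**Lemma 3.6.** *With probability at least $1-1/T$, for all $t$ and all $W\in V_t$,*
$$(t-1)H^2(W)+\frac12\sum_{s<t}b_s\operatorname{err}^W(y_s)\le\beta.\tag{3}$$

*Proof.* Each signal $y$ multiplies $\mathcal L_t(W)/\mathcal L_t(W^*)$ by $\pi_y^W/\pi^*_y$. The square root of this factor has conditional mean $1-H^2(W)$.

Each purchase contributes a further factor $\mathbf 1\{h_W(x)=y\}\pi_y^*/\pi_y^W$, read as zero if $\pi_y^W=0$. Given the past, the signal and the decision to buy, its square root has mean at most
$$\sqrt{1-\operatorname{err}^W(y)}\le1-\tfrac12\operatorname{err}^W(y).$$
Indeed, the mean is $P(C_y\cap C_y^*)/\sqrt{\pi_y^W\pi_y^*}$, and $\pi_y^W\pi_y^*\ge P(C_y\cap C_y^*)P(C_y\cup C_y^*)$.

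Let $X_t(W)$ be the left side of (3). Then $e^{X_t(W)}\sqrt{\mathcal L_t(W)/\mathcal L_t(W^*)}$ is a nonnegative supermartingale starting at one. By Ville's inequality and a union bound, with probability at least $1-1/T$ it is at most $e^{\beta/2}$ for all $t$ and $W$. On this event $W^*$ is never removed. Every $W\in V_t$ then has likelihood ratio at least $e^{-\beta}$, which gives (3). ∎

**Lemma 3.7.** *Condition on a history before round $t$ for which (3) holds throughout $V_t$. Then*
$$\mathbb E\,r_t\le200\,\mathbb E[b_t\bar\Gamma_t(y_t)]+O(\beta/t+\ell/T).$$

*Proof.* **One mask.** Fix $W\in V_t$ and set $u_\tau=4\beta/(1+N^W_{t,\tau})$. If $u_\tau<1$, then $N^W_{t,\tau}\ge1$. By (3) and averaging, some purchased signal $y'$ has $\alpha_\tau(y')>0$ and
$$\operatorname{err}(y')/\alpha_\tau(y')\le2\beta/N^W_{t,\tau}\le u_\tau.$$
So Proposition 3.5 applies with $\Gamma=\Gamma^W_t(y)$.

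Call $y$ *matched* if $\pi_y^*/2\le\pi_y^W\le2\pi_y^*$. Let $G^W$ be the set of matched regular signals with $\Gamma_t^W(y)\le1/4$. For $y\in G^W$, the inclusion $C_y^*\subseteq Z_y$ gives
$$P(C_y^*\setminus C_y)\le\pi_y^*/2.\tag{4}$$
We claim that for $y\in G^W$,
$$P\big((C_y\triangle C^*_y)\cap\{h^*\in G^W\}\big)\le P(Z_y\triangle C_y)\le2\Gamma_t^W(y)\pi_y^*.\tag{5}$$
The set on the left is covered by $C_y\setminus Z_y$, by $C_y^*\setminus C_y$, and by the sets $C_y\cap C^*_{y'}$ with $y'\in G^W\setminus\{y\}$ and $C^*_{y'}\subseteq Z_y$. By (4), at least half of each such $C_{y'}^*$ lies in $C_{y'}$, and hence outside $C_y$. Thus $P(C_y\cap C^*_{y'})\le P(C^*_{y'}\setminus C_y)$. After this substitution, the pieces are disjoint subsets of $Z_y\triangle C_y$. This proves (5).

**The vote.** Let $S$ be the set of signals that belong to $G^W$ for at least $7/8$ of the masks in $V_t$. Suppose that $y\in S$, $x\in\hat C_y\triangle C_y^*$ and $h^*(x)\in S$. At least half of the masks have $x\in C^W_y\triangle C_y^*$. So at least a quarter of all masks in $V_t$ have this property together with $y,h^*(x)\in G^W$. Averaging (5) gives
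$$P\big((\hat C_y\triangle C_y^*)\cap\{h^*\in S\}\big)\le8\bar\Gamma_t(y)\pi_y^*.$$

Define $\xi(y)=P(\hat C_y\cap\{h^*\notin S\})/\pi_y^*$ for $y\in S$, and $\xi(y)=1$ otherwise. The total variation distance between $P(\cdot\mid E)$ and $P(\cdot\mid E')$ is at most $P(E\triangle E')/P(E)$. Therefore
$$|\hat\mu_t(y)-\mu(y)|\le8\bar\Gamma_t(y)+\xi(y).$$
By the purchase rule, $r_t\le72\,b_t\bar\Gamma_t(y_t)+\xi(y_t)$. The sets $\hat C_y$ are disjoint, so $\mathbb E\,\xi(y_t)\le2\Pr(y_t\notin S)$.

**Signals outside $S$.** If $y_t\notin S$, one of two cases occurs.

In the first, at least $1/16$ of the masks have $\Gamma_t^W(y_t)>1/4$. Then $64\bar\Gamma_t(y_t)\ge1$ and the buyer purchases. This case has probability at most $64\,\mathbb E[b_t\bar\Gamma_t(y_t)]$.

In the second, $y_t$ is unmatched or irregular for at least $1/16$ of the masks. An unmatched signal has $(\sqrt{\pi_y^W}-\sqrt{\pi_y^*})^2\ge\pi_y^*/12$. So for each $W\in V_t$, inequality (3) bounds the probability of an unmatched signal by $48\beta/t$. Matched irregular signals have probability at most $2\ell/T$, by Lemma 3.2(b). By Markov's inequality, this case has probability $O(\beta/t+\ell/T)$. Combining the bounds proves the lemma. ∎

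**Theorem 3.8.** *For every log-concave $P$, every valuation $v$, every mask and every pricing strategy in Model 1, Algorithm 1 has regret*
$$R_T\le(d\ell\ln T)^{O(1)}\exp\big(8\sqrt{\ln T\ln\ell}\big).$$

*Proof.* For $\alpha\in[0,1]$ and $N\ge0$, we have $\frac{\alpha}{1+N}\le2\ln\frac{1+N+\alpha}{1+N}$. Telescoping gives, for every $W\in\mathcal H$ and every history,
$$\sum_tb_t\Gamma_t^W(y_t)\le A\big(1+8\beta m\ln(1+T)\big).\tag{6}$$
Group the rounds by the value of $\lfloor\log_2|V_t|\rfloor$. Within a group, $\bar\Gamma_t$ is at most twice the average of $\Gamma_t^W$ over the group's first version space. Hence $\sum_tb_t\bar\Gamma_t(y_t)$ is at most $2(1+\log_2|\mathcal H|)$ times the right side of (6).

Lemmas 2.1, 3.6 and 3.7 now give
$$R_T=O(A\beta^2m\ln T)\le(d\ell\ln T)^{O(1)}\,T^{8/k}\ell^{2k}.$$
Our choice of $k$ gives $T^{8/k}\ell^{2k}\le\ell^2\exp(8\sqrt{\ln T\ln\ell})$. ∎

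**Remark 3.9 (Second-price auctions).** The threshold in Step 4 does not depend on $p_t$, and the updates never use prices. The buyer can submit the threshold as a bid, with $p_t$ the highest competing bid. Theorem 3.8 thus holds against adversarial competitors who see only the signal of the current item, even if their bids are never disclosed.

**Remark 3.10 (Well-conditioned masks).** Let $P$ be standard Gaussian, so that $K$ is a centered ball of some radius $R$. Suppose that $\ell\le d$ and that the SimHash matrix is known to have unit rows and least singular value at least $s_0$. Choose $\mathcal H$ within this class, and set $k=1$ and $\varepsilon=s_0/2$. The equation $Wx=s_0R\,y_ie_i$ has a solution in $K$. This solution lies in $C_y$ and in every $F_j$ with $j\ne i$. So all words are empty and all signals are regular. The same proof gives regret $(d\ell\ln T/s_0)^{O(1)}$.

## 4 Lower Bound

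We construct an arrangement with many needle-shaped cells. One unknown bit splits each needle into a valuable half and a cheap half, and it may reverse the two halves on a single needle. The reversal does not affect signal frequencies, and it barely affects any other cell. Notation in this section is local.

**Items.** Fix integers $r\ge3$ and $q\ge2$, and let $D=r+4$. By the pigeonhole principle, there is an integer $\rho\in[1,rq^2]$ for which
$$\mathcal A=\{a\in\{0,\dots,q\}^r:|a|^2=\rho\}\quad\text{has size}\quad n\ge q^{r-2}/r.$$
Give the points $a\in\mathcal A$ distinct labels $t_a\in\{1/n,\dots,1\}$, and put $e_a=(1,t_a,t_a^2,0)$. In coordinates $(z,\xi)\in\mathbb R^r\times\mathbb R^4$, let $K_0$ be the convex hull of
$$\{(z,0):z\ge0,\ |z|^2\le\rho\},\qquad\{0\}\times[-1,1]^4,\qquad\{(a,\pm e_a):a\in\mathcal A\}.$$

Items are uniform on the cone $\{x_0(1,z,\xi):0\le x_0\le1,\ (z,\xi)\in K_0\}$. Thus $(z,\xi)$ is uniform on $K_0$ and independent of $x_0$, and $\mathbb E x_0\ge1/2$. Signs of affine functions of $(z,\xi)$ are SimHash bits of the item. The invertible linear map to $(x_0,\ x_0z/\sqrt\rho,\ x_0(\mathbf 1+\xi)/2)$ places the items in the unit cube, as in GJV. The valuation is $v=\frac12+\frac14x_0\xi_1$, which is affine in the item.

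**Masks and prices.** Set
$$\Delta=\frac1{1024D},\qquad\zeta=\frac\Delta n,\qquad\epsilon=\frac{\zeta}{128D\rho},\qquad\eta=\frac{\epsilon^2}{n^2}.$$
The first $rq$ bits are known. They compare each $z_i$ with $1-\eta,\dots,q-\eta$. They identify a *box* $a\in\{0,\dots,q\}^r$, where $a_i$ counts the thresholds that $z_i$ exceeds. The last bit is the sign of one of the functions
$$g_0=\xi_4+\epsilon\xi_1,\qquad g_b=\xi_4+\epsilon\Big(\xi_3-2t_b\xi_2+\big(t_b^2-\tfrac1{2n^2}\big)\xi_1\Big)\quad(b\in\mathcal A).$$
The price is $1/2$ on the signals $(a,-)$ with $a\in\mathcal A$, and $1$ on all other signals.

**Lemma 4.1.**

*(a) The signal distribution is the same under all of these masks.*

*(b) Given any signal outside box $b$, the item distributions under $g_0$ and $g_b$ are within total variation distance $\zeta$.*

*(c) Under $g_0$, every signal has $\mu\le p-\Delta$. Under $g_b$, the signal $(b,-)$ has $\mu\ge p+\Delta$.*

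*Proof.* Every box is symmetric under $\xi\mapsto-\xi$. So the last bit is a fair coin given the box, which proves (a).

In box $a$ we have $a\cdot z\ge(1-\eta)|a|^2$ and $|z|^2\le\rho$. Since $|a|^2$ is an integer and $2\eta(\rho+1)<1$, a nonempty box has $|a|^2\le\rho$. Lemma 3.1 applies to each box with $M=D$, because its density is uniform. We distinguish two cases.

*Case 1: $|a|^2\le\rho-1$.* The box contains $\{a\}\times\lambda[-1,1]^4$, where $\lambda=1-|a|/\sqrt\rho\ge1/(2\rho)$. By Lemma 3.1, the event $|\xi_4|\le4\epsilon$ has conditional probability at most $128D\rho\epsilon=\zeta$. Outside this event, every candidate for the last bit equals $\operatorname{sgn}\xi_4$.

*Case 2: $a\in\mathcal A$.* On $K_0$ we have
$$\|\xi-\xi_1e_a\|_\infty\le2(\rho-a\cdot z).$$
By convexity it suffices to check the generating points. At each of them, either the left side is zero and the right side is nonnegative, or the left side is at most $2$ and $\rho-a\cdot z$ is a positive integer.

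In box $a$, the right side is at most $2\eta\rho$. So every candidate $g$ satisfies $|g(\xi)-\xi_1g(e_a)|\le4\eta\rho$ there. Moreover,
$$g_0(e_a)=\epsilon,\qquad g_b(e_a)=\epsilon\Big((t_a-t_b)^2-\frac1{2n^2}\Big).$$
These numbers have absolute value at least $\epsilon/(2n^2)$, and only $g_a(e_a)$ is negative. Hence, when $|\xi_1|>8\epsilon\rho$, the function $g_a$ has sign $-\operatorname{sgn}\xi_1$ and every other candidate has sign $\operatorname{sgn}\xi_1$. The box contains $(a,e_a)$, so by Lemma 3.1 the event $|\xi_1|\le8\epsilon\rho$ has conditional probability at most $\zeta$.

In each box other than $b$, the functions $g_0$ and $g_b$ thus select halves whose symmetric difference has conditional probability at most $\zeta$. This proves (b).

In Case 2, Lemma 3.1 also gives $\Pr(|\xi_1|\le1/(32D))\le1/2$ within the box, so $\mathbb E|\xi_1|\ge1/(64D)$. The halves $\xi_1>0$ and $\xi_1<0$ therefore have mean values at least $\frac12+2\Delta$ and at most $\frac12-2\Delta$, respectively. Passing to the halves selected by the last bit changes these means by at most $\zeta\le\Delta$. All remaining signals have price $1$ and value at most $3/4$. This proves (c). ∎

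**Theorem 4.2.** *There are absolute constants $c,C>0$ with the following property. For all integers $r\ge3$ and $q\ge2$, if $d\ge r+5$, $\ell\ge rq+1$ and $T\ge q^{Cr^2}$, then*
$$\mathcal R(T,d,\ell)\ge c\,q^{r-2}/r^2.$$

*Proof.* Pad the construction with independent uniform coordinates and repeated known bits. We show that every buyer has regret at least $\Delta n/8$ under some mask.

Suppose that the regret under $g_0$ is smaller. By Lemma 4.1(c), the buyer makes at most $n/8$ purchases in expectation. So some box $b\in\mathcal A$ receives at most $1/8$ purchases in expectation.

Couple the runs under $g_0$ and $g_b$. Use the same signals and the same internal randomness, and couple the purchased items maximally. By Lemma 4.1(a,b), with probability at least $1-\frac18-\frac{\zeta n}8\ge\frac34$, the two runs agree and make no purchase in box $b$.

Box $b$ contains the copy of $K_0$ scaled by $\eta/\sqrt\rho$ about $(b,0)$. The signal $(b,-)$ therefore has probability $\pi\ge\frac12(\eta/\sqrt\rho)^D\ge q^{-O(r^2)}$. For large $C$ we have $T\pi\ge16n$. By Chebyshev's inequality, the signal then appears at least $n$ times with probability at least $3/4$.

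With probability at least $1/2$, the buyer under $g_b$ thus declines $n$ offers that are each worth at least $\Delta$. Its regret is at least $\Delta n/2$. ∎

**Corollary 4.3.** *There is an absolute constant $c_0>0$ such that, whenever $\ln T\le\ell\le T^{c_0}$ and $\sqrt{\ln T}\le d\le e^{\sqrt{\ln T\ln\ell}}$,*
$$\mathcal R(T,d,\ell)=\exp\Big(\Theta\big(\sqrt{\ln T\,\ln\ell}\big)\Big).$$

*Proof.* Theorem 3.8 gives the upper bound, since its polynomial factor is absorbed in this range. For the lower bound, assume $C\ge16$ and take
$$q=\lfloor\sqrt\ell\rfloor,\qquad r=\big\lfloor\sqrt{\ln T/(C\ln\ell)}\big\rfloor.$$
For small $c_0$ we have $10\le r\le\sqrt{\ln T}/4\le q$, and the hypotheses of Theorem 4.2 hold. The regret is at least $cq^{r-4}=\exp(\Omega(\sqrt{\ln T\ln\ell}))$. ∎

Taking $d=\ell=\lceil\ln T\rceil$ rules out every bound polynomial in $d$, $\ell$ and $\ln T$.

## 5 Conclusion

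For known log-concave items, hiding a SimHash mask costs the buyer $\exp(\Theta(\sqrt{\ln T\ln\ell}))$ in the worst case. The same trade-off drives both bounds. Combining more hyperplanes creates more shapes of thin cells, each of which may need its own exploration, but it also makes those cells rarer.

Three questions remain. Can the rate be attained in polynomial time? What is the correct constant in the exponent? Do Gaussian items admit regret polynomial in $d$, $\ell$ and $\ln T$ for every mask, including ill-conditioned ones?

## A Proofs for Section 2

**Proof of Lemma 2.1.** Translate so that $f$ is maximal at $0$. For $x\notin K$,
$$f(x/2)\ge\sqrt{f(x)f(0)}\ge e^{(M-d)/2}f(x).$$
Integrating gives $P(K^c)\le2^de^{-(M-d)/2}\le T^{-2}$. So conditioning on $K$ and rounding the mask to $\mathcal H$ changes the law of $(x,h^*(x))$ by at most $\zeta=2T^{-2}$ in total variation.

Let primes refer to the modified law. Then
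$$\sum_y\pi_y|\mu(y)-\mu'(y)|\le\sum_y|\pi_y\mu(y)-\pi'_y\mu'(y)|+\sum_y|\pi_y-\pi_y'|\le4\zeta.$$
Since $r_t$ is $1$-Lipschitz in $\mu(y_t)$, replacing $\mu$ by $\mu'$ changes the regret by at most $4T\zeta$. Now run the same buyer and seller under both laws. The transcripts can be coupled to agree with probability at least $1-T\zeta$, which costs at most a further $T^2\zeta$. The total is $O(1)$. ∎

## B Proofs for Section 3

Fix a cell $C=C_y$ with centroid $z$, and let $\varphi_i=g_i/g_i(z)$. Then $C=K\cap\{\varphi_i\ge0\ \forall i\}$ and $\varphi_i(z)=1$. By (F1), $\varphi_i\le1$ on at least a $1/e$ fraction of $C$. Lemma 3.1 therefore gives
$$\|\varphi_i\|_C\le48M.\tag{7}$$

### B.1 Proof of Lemma 3.3

If $u\ge\Lambda^{-3}$, take $g\equiv1$. Otherwise write $F=F_j$, $\nu=\nu_j$ and $C^*=C_y^*$. Since $\operatorname{err}(y)\le1/2$,
$$P(C\triangle C^*)\le2u\,a_jP(C)\le u\,\nu(F).\tag{8}$$
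The middle term is less than $P(C)/e$. By (F1) and separation, $z\in C^*$.

**The true cell nearly reaches the facet.** Put $s=4u$ and
$$E=\{p\in F:(1-s)p+sz\in C^*\},$$
a compact convex set. If $p\in F\setminus E$, then by convexity the points $z+r(p-z)$ with $1-s\le r\le1$ all lie in $C\setminus C^*$. By (2) and (8), $\frac s2\nu(F\setminus E)\le u\nu(F)$. Hence $\nu(E)\ge\nu(F)/2$.

**It does not extend far beyond the facet.** Let $p_0$ be the Lebesgue centroid of $E$. Put $\rho=8Ms$ and $q=z+(1+\rho)(p_0-z)$. Suppose that $q\in C^*$. Then $C^*$ contains the points
$$(1-\lambda)\big((1-s)p+sz\big)+\lambda q,\qquad p\in E,\quad\frac s{s+\rho}<\lambda\le\frac1{2M}.$$
At these points $\varphi_j=(1-\lambda)s-\lambda\rho<0$, so they lie outside $C$. Applying (1) twice, the density of $P$ with respect to $d\lambda\,d\nu(p)$ is at least
$$(s+\rho)(1-\lambda)^{M-1}(1-s)^{M-1}\ge(s+\rho)/4.$$
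These points therefore have probability at least
$$\Big(\frac{s+\rho}{2M}-s\Big)\frac{\nu(F)}8\ge\frac32u\,\nu(F),$$
which contradicts (8). So $q\notin C^*$.

**The separating constraint is close to the facet.** Either $q\notin K$, or $y_ig_i^*(q)<0$ for some $i$. In both cases there is a wall $g$ with $g\ge0$ on $C^*$ and $g(q)<0$. Then $g(z)\ge0$ and $g(p_0)\le\rho g(z)$.

The affine function $(1-s)g+sg(z)$ is nonnegative on $E$ and is at most $(\rho+s)g(z)$ at $p_0$. By (F3),
$$\|g\|_E\le2d(\rho+s)g(z)\le68M^2u\|g\|_C.$$
Since $\nu(E)\ge\nu(F)/2$, Lemma 3.1 gives $\|g\|_F\le32M\|g\|_E\le\Lambda^3u\|g\|_C$. ∎

### B.2 Proof of Lemma 3.4

A wall that is close to a tiny facet may be tilted and cut deeply into the cell. We therefore select facets greedily, and show that the wall of each selected facet is nearly parallel to it.

Put $\gamma=\Gamma/\Lambda^3$, so that $\gamma\le\Lambda^{-3}$ and $a_ju_j\le\kappa\gamma/\Lambda^4$. The sets
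$$O_j=\{x\in K:\varphi_j(x)=\min_i\varphi_i(x)<0\}$$
cover $K\setminus C$. Every $x\in O_j$ equals $z+r(p-z)$ with $r=1-\varphi_j(x)$ and $p\in F_j$. By (2),
$$P(O_j\cap\{\varphi_j\ge-\rho\})\le3\rho Ma_jP(C)\qquad(0<\rho\le1/M).\tag{9}$$

**Selecting facets.** Start with $D=D_0:=K\cap\{\varphi_i\ge-1/M\ \forall i\}$. While $P(D\setminus C)>\gamma P(C)$, choose $j$ with $P(D\cap O_j)\ge P(D\setminus C)/\ell$, add $j$ to $J$, and replace $D$ by $D\cap\{\varphi_j\ge0\}$. No index is chosen twice, and $D$ always contains $C$.

Consider one step, with $D$ denoting the set before the update. Write $\varphi=\varphi_j$ and $u=u_j$. Let $U=D\cap\{\varphi\le0\}$ and $\rho=\|\varphi\|_U\in(0,1/M]$. By (9),
$$\max\{\gamma P(C),\,P(U)\}\le\ell\,P(D\cap O_j)\le3\ell\rho Ma_jP(C).\tag{10}$$
In particular $a_j>0$, so $F_j$ is a facet. Define $\theta=32M\ell u/\rho$. By (10),
$$\theta\le\frac{96M^2\ell^2a_ju}{\gamma}\le\frac{\kappa}{2^{17}M^2}.\tag{11}$$

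**The wall is nearly parallel to the facet.** Scale $w=w_j$ so that $\|w\|_C=1$, and let $\delta=w-w(z)\varphi$. Then $\delta(z)=0$ and $|\delta|\le u$ on $F_j$. Hence $|\delta|\le2u$ on $D\cap O_j$. By (10), this set carries at least a $1/\ell$ fraction of $U$. Lemma 3.1 gives $\|\delta\|_U\le32M\ell u=\theta\rho$.

Choose $q\in U$ with $\varphi(q)=-\rho$. For $x\in D$ with $\varphi(x)>0$, the point $(\rho x+\varphi(x)q)/(\rho+\varphi(x))$ lies in $U$. Solving for $\delta(x)$ gives
$$|\delta(x)|\le\theta(\rho+2|\varphi(x)|)\qquad\text{for all }x\in D.$$
By (7) and (11), $\|\delta\|_C\le97M\theta\le1/2$. Since $\|w\|_C=1$, (7) also gives $|w(z)|\ge1/(96M)$. So $\psi_j=w/w(z)$ satisfies
$$|\psi_j-\varphi|\le96M\theta(\rho+2|\varphi|)\quad\text{on }D.\tag{12}$$
In particular, $\|\psi_j-\varphi\|_C\le96\cdot97M^2\theta\le\kappa$.

**Replacing the facet by its wall moves little mass.** By (11) and (12), the conditions $\psi_j\ge0$ and $\varphi\ge0$ agree on $D$ outside
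$$S_j=D\cap\{|\varphi|\le192M\theta\rho\}.$$
Apply Lemma 3.1 to the convex set $S_j\cup U$, on which $\|\varphi\|\ge\rho$. This gives $P(S_j)\le3072M^2\theta\,(P(S_j)+P(U))$. By (10) and (11),
$$P(S_j)\le6144M^2\theta\,P(U)\le2^{20}M^4\ell^2a_ju\,P(C)\le\gamma P(C)/\ell.$$

Let $D_{\rm end}$ be the final set. Suppose that $x\in D_0$ belongs to exactly one of $D_{\rm end}$ and $Z$. Consider the first selected $j$ for which the conditions $\varphi_j(x)\ge0$ and $\psi_j(x)\ge0$ disagree. The point $x$ still belongs to $D$ at that step, so $x\in S_j$. Consequently,
$$P\big((Z\cap D_0)\triangle C\big)\le2\gamma P(C).\tag{13}$$

**Mass outside $D_0$.** Let $Z(s)=Z\cap\{\varphi_i\ge-s\ \forall i\}$ and $\omega(s)=P(Z(s))$. By (F2), $\omega$ is log-concave. By (13), $\omega(0)\ge P(C)/2$ and $\omega(1/M)\le(1+4\gamma)\omega(0)$. Therefore
$$\omega(\Lambda^2)\le e^{4\gamma M\Lambda^2}\omega(0)\le(1+8\gamma M\Lambda^2)\,\omega(0)\le2\omega(0).\tag{14}$$

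Suppose that $Z\ne Z(\Lambda^2)$. By convexity, some $\varphi_i$ then takes the value $-\Lambda^2$ on $Z(\Lambda^2)$. On $Z(0)\subseteq C$ we have $|\varphi_i|\le48M$. So Lemma 3.1 gives
$$\omega(0)\le768M^2\Lambda^{-2}\,\omega(\Lambda^2)<\omega(\Lambda^2)/2,$$
which contradicts (14). Hence $Z=Z(\Lambda^2)$, and (13) and (14) give
$$P(Z\triangle C)\le(8M\Lambda^2+2)\gamma P(C)\le\Gamma P(C).\qquad∎$$
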